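# Drill-Down A* Sampling in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A* sampling maximizes a Gumbel process. It returns an exact sample together with an exact Gumbel variable located at the log partition function. For unimodal problems on the line it needs no queue, and drills down through a single chain of regions. We extend this to $\mathbb R^d$ and determine, up to polynomial factors, how many likelihood and gradient evaluations the Gumbel-Max trick needs there.

Suppose that the proposal is log-concave, the likelihood has convex superlevel sets, and rejection sampling would take $e^h$ trials. A drill-down search with cutting planes then takes $O(d^{3/2}\,2^{d/2}(h+1))$ evaluations in expectation. The base $\sqrt2$ is optimal: any randomized algorithm that returns the exact maximum for all log-concave likelihoods needs $\Omega(2^{d/2}/(d\log d))$ evaluations on a Gaussian. For $k\le 2^d$ independent draws, both bounds hold with $(1+k^{2/d})^{d/2}$ in place of $2^{d/2}$.

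## 1 Introduction

Generic exact samplers spend most of their effort ruling out regions where the target might have undiscovered mass. Adaptive rejection samplers do this by tightening an envelope [2, 3]. The A* sampling algorithm of Maddison, Tarlow and Minka [1] does it by branch and bound on a randomly perturbed log density. Those authors observed that, for a unimodal likelihood in one dimension, one child can be discarded at every split. They also observed that their search over rectangles does poorly on a high-dimensional ball, which is a unimodal target too. We ask whether the drill-down has an analogue in $\mathbb R^d$, and whether the difficulty with the ball comes from the rectangles or from the Gumbel-Max trick itself.

Write $e^h$ for the cost of rejection sampling. The general guarantee for A* sampling is also $e^h$ [1]. On the line, the drill-down takes $O(h+1)$ steps [4, 5], and samplers that are given the normalized target can replace $h$ by a relative entropy [6]. In fixed higher dimension, smooth strongly log-concave targets can be handled by ellipsoidal rounding followed by rejection [7], although an ellipsoidal envelope can lose a factor $d^{\Omega(d)}$. Deterministic volume algorithms achieve $2^{O(d)}$ for symmetric convex bodies [8].

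The exponential lower bounds for volume [9, 10] apply to deterministic algorithms. Randomized algorithms approximate volumes and log-concave integrals in polynomial time [11, 12]. We know of no earlier exponential lower bound for a randomized algorithm asked for the Gumbel maximum of a log-concave density.

Our starting point is that the one-dimensional pruning rule survives in every dimension. Beyond the tangent hyperplane at a sampled point, the likelihood is no larger and all remaining Gumbel values are smaller. That whole half-space can be discarded. The search becomes a randomized cutting plane method, of the kind used in convex optimization [14, 15].

Two difficulties remain. First, a random point of a high-dimensional region lies near the boundary, so a cut there removes little. We show that this rule costs about $2^dh$ evaluations, and that cutting at suitably deep points reduces $2^d$ to $2^{d/2}$. Second, a matching lower bound has to cover algorithms that use no regions or envelopes at all. We obtain one from the doubly exponential lower tail of the Gumbel distribution, which is thin enough to permit a union bound over all the places an algorithm might have looked.

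## 2 The Gumbel-Max Trick for Unimodal Likelihoods

Let the proposal $\nu$ be a probability measure on $\mathbb R^d$ with a log-concave density. Let $o:\mathbb R^d\to[-\infty,0]$ be a measurable log likelihood from which a global upper bound has been subtracted. The target is $e^{o}\,d\nu/Z$, where

$$Z=\int e^{o}\,d\nu>0,\qquad h=\log(1/Z).$$

**Definition 1.** The function $o$ is *unimodal* if every set $\{o>\ell\}$ is convex. An *evaluation* at $x$ returns $o(x)$ and a closed half-space $H(x)$, chosen measurably, that has $x$ on its boundary and contains $\{o>o(x)\}$.

Such a half-space exists by the separation theorem. Where $o$ has a nonzero gradient, we can take $H(x)=\{z:\langle\nabla o(x),z-x\rangle\ge0\}$. We measure cost in evaluations, and do not charge for computations that involve only the known proposal.

We use the Poisson description of the Gumbel process [13]. Let $\Pi$ be a Poisson process on $(0,\infty)\times\mathbb R^d$ with intensity $dt\,\nu(dx)$. A point $(t,x)$ has *time* $t$, Gumbel value $G=-\log t$, and *score* $te^{-o(x)}\ge t$. Maximizing $G+o(x)$ is the same as minimizing the score.

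By the mapping theorem, the finite scores $S_1<S_2<\cdots$ form a Poisson process of rate $Z$. Their locations are independent samples from the target, independent of the scores. With $S_0=0$, the values $-\log(S_j-S_{j-1})$ are independent $\mathrm{Gumbel}(\log Z)$ variables. The $k$ best points therefore give the output of $k$ independent runs of A* sampling.

Throughout, $1\le k\le2^d$, and

$$\Lambda=(1+k^{2/d})^{d/2},\qquad \rho=\left(\frac{k^{2/d}}{1+k^{2/d}}\right)^{1/2}.$$

These satisfy

$$(1-\rho^2)^{-d/2}=k\rho^{-d}=\Lambda,\qquad \tfrac12\le\rho^2\le\tfrac45. \tag{1}$$

For a single draw, $\Lambda=2^{d/2}$ and $\rho=1/\sqrt2$.

## 3 Cuts and Depth

The search chooses where to cut, but the likelihood determines the direction of the cut. The relevant quantity is therefore half-space depth. For a probability measure $\lambda$ with a density, let

$$\operatorname{depth}_\lambda(x)=\inf\{\lambda(H): H\text{ is a half-space with }x\text{ on its boundary}\}.$$

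Any cut through $x$ removes at least this much mass.

Consider the unit ball, and let $\alpha$ be the fraction of its volume with $x_1\ge\rho$. The points within radius $\rho$ make up a fraction $\rho^d$ of the ball. Each has depth at least $\alpha$, and

$$1/\alpha=O\big(\sqrt d\,(1-\rho^2)^{-d/2}\big)=O(\sqrt d\,\Lambda). \tag{2}$$

No log-concave measure is much worse than the ball. Set $\gamma=1/(2d+2)$. For a measure that is uniform on a convex body, we may take $\gamma=1$ instead.

**Lemma 1.** *Let $\lambda$ be a probability measure with a log-concave density on $\mathbb R^d$.*

*(a) The mean depth of a draw from $\lambda$ is at least $\gamma^2\,2^{-d-1}$.*

*(b) The points of depth at least $\gamma\alpha/e$ have $\lambda$-measure at least $\gamma\rho^d$.*

The proof, in the Appendix, uses classical tools. Part (a) rests on Stein's averaging argument [17]; a bound of the form $e^{-Cd}$ appears in [18]. Part (b) uses the zonoid trimmed region [19], also called the Ulam floating body, whose comparison with depth regions appears in [20]. We compare its volume with that for a ball by the shadow system method [21, 22].

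## 4 Drill-Down A* Sampling

The search keeps one convex region $B$ and a level $\ell$. The level is the $k$th largest value of $o$ among the points of $\Pi$ examined so far. A later point with $o\le\ell$ cannot be among the $k$ best, so $B$ only has to contain $\{o>\ell\}$.

We may therefore cut at *any* point $Y$ with $o(Y)\le\ell$, whether or not it belongs to the Gumbel process. We call such a trial location a *probe*, and draw it from

$$\operatorname{Deep}(B)=\{x\in B:\operatorname{depth}_{\nu(\cdot\mid B)}(x)\ge\gamma\alpha/e\}.$$

**Algorithm 1: Drill-Down A\* Sampling**

```
input: proposal ν, evaluations of o, number of draws k
(B, G, list) ← (R^d, +∞, empty)
loop
    G ~ TruncGumbel(log ν(B), G)
    if G < kth largest value of G_i + o(X_i) in list then
        output the k entries with the largest such values, and stop
    X ~ ν( · | B)
    Y ~ ν( · | Deep(B))
    evaluate at X and at Y, and append (G, X) to list
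    ℓ ← kth largest value of o(X_i) in list
    if o(X) ≤ ℓ then B ← B ∩ H(X)
    if o(Y) ≤ ℓ then B ← B ∩ H(Y)
```

The truncated Gumbel draw adds an exponential variable of rate $\nu(B)$ to $e^{-G}$, and gives $G=-\infty$ if $\nu(B)=0$. The $k$th largest of fewer than $k$ numbers is $-\infty$. An *iteration* is a pass through the loop that makes evaluations, and $N$ is the number of iterations.

**Theorem 1.** *For every unimodal $o$, Algorithm 1 terminates almost surely and returns the $k$ best points of the Gumbel process. Moreover,*

$$\mathbb E N\le k+\frac{h+1}{\gamma}\left(\frac e\alpha+\frac k{\rho^d}\right)=O\big(d^{3/2}(h+1)\Lambda\big).$$

*For a uniform proposal, the bound is $O(\sqrt d\,(h+1)\Lambda)$.*

The two terms in parentheses correspond to two kinds of progress. If the probe is likely to fall below the level, it is likely to remove a fraction $\gamma\alpha/e$ of the region. If it is likely to fall above the level, then $\{o>\ell\}$ fills a fraction of order at least $\gamma\rho^d$ of the region, and $X$ has that chance of landing there. Equation (1) balances the two. No smoothness, condition number or regional bound enters the analysis.

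**Variants.** The most literal extension of [1] takes $k=1$, omits the probes, and cuts only at the sampled points. Call this the *plain* drill-down. It uses one evaluation per iteration and is also exact.

**Theorem 2.** *The plain drill-down satisfies the following bounds.*

*(a) For every unimodal $o$, $\ \mathbb EN\le1+\gamma^{-2}\,2^{d+1}(h+1)$.*

*(b) Suppose $\nu$ is uniform on a centered ball, $o$ is a nonincreasing function of $|x|$, and $H(x)=\{z:\langle x,z-x\rangle\le0\}$ for $x\ne0$. Then $\mathbb EN\ge2^d\log(1+2^{-d}e^h)$.*

*(c) Suppose $d=1$ and every $H(x)$ contains a fixed mode $x^*$. Then $\mathbb EN\le2h+1$, for any proposal with a density.*

For uniform proposals, the worst-case cost per unit of $h$ thus lies between $2^d$ and $2^{d+1}$. Part (c) sharpens the one-dimensional bound of [4], and part (b) shows that its slope of 2 is exact.

## 5 The Cost of the Maximum

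We now allow any randomized algorithm, and ask it only for the maxima. Let $\nu$ be uniform on the centered ball of radius $2\sqrt d$. Let $\mathcal F$ be the class of concave functions satisfying

$$-|x|^2/2\le o(x)\le-|x|^2/8 .$$

Here an evaluation returns the value and a full supergradient, which is at least as informative as Definition 1.

**Theorem 3.** *There are absolute constants $c>0$ and $d_0$ such that the following holds for $d\ge d_0$. Suppose an algorithm returns $k$ independent $\mathrm{Gumbel}(\log Z)$ variables for every $o\in\mathcal F$. Then, on the Gaussian likelihood $o(x)=-|x|^2/2$, its expected number of evaluations is at least*

$$\frac{c\,\Lambda}{d\log d}.$$

On $\mathcal F$ we have $h\le2d$, so Theorem 1 gives $O(d^{3/2}\Lambda)$. The two bounds agree up to a polynomial in $d$.

The idea of the proof is as follows. With constant probability, a correct algorithm reports maxima that are typical for the Gaussian. After too few evaluations, some other member of $\mathcal F$ gives the same answers and has a partition function $m$ times larger. For that function, such low maxima are allowed only with probability $e^{-\Omega(mk)}$.

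The other function depends on where the algorithm looked, which is how randomization escapes the deterministic bounds of [9, 10]. However, a family of $e^{O(nd\log d)}$ functions covers every possible set of $n$ evaluations. A union bound then forces $nd\log d=\Omega(mk)$. The Appendix gives the details, and the same bound for the uniform distribution on a ball.

A linear dependence on $h$ is also necessary when a sample is required. Let $\nu$ be uniform on a cube, and let $e^{o}$ be the indicator of one of $r$ equal parallel slabs, so that $h=\log r$. An evaluation need reveal only whether the point is left of, inside, or right of the slab. An exact sample identifies the slab. For almost every random seed the algorithm is therefore a ternary decision tree with $r$ distinct outcomes, whose average depth is at least $h/\log3$.

## 6 Comparison to Rejection Samplers

The table summarizes the bounds for one draw with a uniform proposal.

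| Method | Expected evaluations |
|---|---|
| Rejection, or A* with a global bound [1] | $e^h$ |
| Plain drill-down | at most $1+2^{d+1}(h+1)$ |
| Drill-down with probes | $O(\sqrt d\,2^{d/2}(h+1))$ |
| Any algorithm returning the maximum, in the worst case | $\Omega(2^{d/2}/(d\log d))$, with $h\le2d$ |

For a ball inside its bounding cube, rejection takes $d^{d/2}e^{-O(d)}$ trials. Algorithm 1 takes $2^{d/2}$ times a polynomial in $d$.

Theorem 3 also applies to adaptive rejection samplers, because they can produce maxima at no extra cost (compare [13]). Suppose trial $i$ uses a valid envelope of known mass $W_i$, so that it accepts with conditional probability $Z/W_i$. Give that trial an exponential duration of rate $W_i$. Acceptances then occur at the constant rate $Z$, and the negative logarithms of the waiting times are independent $\mathrm{Gumbel}(\log Z)$ variables. Thus no envelopes learned from evaluations can improve the base $\sqrt2$. The node-specific proposals suggested in [1] cannot improve it either, since that search still returns the maximum.

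The theorems also quantify the benefit of sharing work between draws. We have

$$\Lambda=2^{d/2}\sqrt k\,\cosh\!\left(\frac{\log k}{d}\right)^{d/2},$$

so $\Lambda\sim2^{d/2}\sqrt k$ whenever $\log k=o(\sqrt d)$.

## 7 Discussion

For unimodal likelihoods, a search with a single region attains the optimal exponential rate among all algorithms that return the Gumbel maximum. The exponential cost comes from exactness. On $\mathcal F$, one can estimate $\log Z$ with polynomially many evaluations [12] and add independent Gumbel noise. This gives the law of the maximum to any inverse polynomial error in total variation.

Our results have three limitations. The lower bound does not cover samplers that return only a location and cannot supply a maximum. The upper bound counts evaluations, while the volume and depth computations for polytopes can be expensive. Finally, the bounds differ by polynomial factors.

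A cheaper probe would be useful. In a ball, the midpoint of two random points lies near radius $1/\sqrt2$, which is the depth needed for a single draw. We do not know whether midpoint probes achieve the rate $2^{d/2}$ for every convex region.

# Appendix

Write $|P|$ for the volume of a set $P$. We use three standard results.

- **Grünbaum's inequality [16].** A closed half-space containing the centroid of a convex body contains at least a fraction $1/e$ of its volume.
- **Steiner symmetrization [23].** Every convex body has a sequence of successive Steiner symmetrals that converges in Hausdorff distance to the centered ball of the same volume.
- **Mecke's formula [24].** For measurable $F\ge0$,
$$\mathbb E\sum_{p\in\Pi}F(p,\Pi\setminus\{p\})=\iint\mathbb EF((t,x),\Pi)\,dt\,\nu(dx).$$

## Analysis of Depth

### Caps of the Ball

We have

$$\alpha=\frac{\int_\rho^1(1-s^2)^{(d-1)/2}\,ds}{\int_{-1}^1(1-s^2)^{(d-1)/2}\,ds}\ \ge\ \sqrt{\frac d{2\pi}}\;\frac{(1-\rho^2)^{(d+1)/2}}{d+1}.$$

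For the numerator, insert a factor $s\le1$ and integrate. The denominator is a Wallis integral, and is at most $\sqrt{2\pi/d}$. Together with (1), this proves (2).

We also need an upper bound for caps of the sphere. The solid cap $\{|x|\le1,\ x_1\ge\rho\}$ lies in the half-ball of radius $\sqrt{1-\rho^2}$ with the same base. Surface area is monotone under inclusion of convex bodies. Subtracting the common base shows that, for $d\ge2$ and a uniform unit vector $\xi$,

$$\mathbb P(\xi_1>\rho)\le\tfrac12(1-\rho^2)^{(d-1)/2}. \tag{3}$$

### Reduction to Uniform Measures

We show that $\lambda\ge\frac1{2d+2}\operatorname{Unif}(P)$ for some convex body $P$. Masses and depths under $\lambda$ are then at least $1/(2d+2)$ times those under $\operatorname{Unif}(P)$. It will therefore suffice to prove Lemma 1 for uniform measures, with $\gamma=1$.

*Proof.* Let $g$ be the upper semicontinuous density of $\lambda$, and let $x_0$ maximize it. Set

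$$L_s=\{g\ge g(x_0)e^{-s}\},\qquad q(s)=g(x_0)e^{-s}|L_s|.$$

Then $\int_0^\infty q(s)\,ds=1$. For $s\ge2d$, log-concavity gives $x_0+\frac{2d}s(L_s-x_0)\subseteq L_{2d}$. Hence

$$q(s)\le q(2d)\,e^{-(s-2d)}\left(\frac s{2d}\right)^d\le q(2d)\,e^{-(s-2d)/2}.$$

If $q<1/(2d+2)$ everywhere, its integral would be less than one. So $q(s)\ge1/(2d+2)$ for some $s$, and $P=L_s$ has the required property. ∎

### Depth of a Random Point

*Proof of Lemma 1(a).* The set $P\cap(2y-P)$ is symmetric about $y$, so every hyperplane through $y$ bisects it. Thus

$$\operatorname{depth}(y)\ge\frac{|P\cap(2y-P)|}{2|P|}.$$

By convexity the numerator vanishes for $y\notin P$. Fubini's theorem gives

$$\int_P|P\cap(2y-P)|\,dy=\int_P\left|\frac{x+P}2\right|dx=2^{-d}|P|^2.$$

The mean depth is therefore at least $2^{-d-1}$. ∎

### Volume of the Deep Points

*Proof of Lemma 1(b).* Call a probability density $w$ on $P$ *admissible* if $w\le1/(\alpha|P|)$. Define the compact convex set

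$$U(P)=\left\{\int x\,w(x)\,dx:\ w\text{ admissible}\right\}\subseteq P.$$

*Step 1: every point of $U(P)$ has depth at least $\alpha/e$.* Fix a unit vector $u$. Let $C=\{x\in P:\langle u,x\rangle\ge b\}$ be the cap of volume $\alpha|P|$, and let $z_C$ be its centroid. The uniform density on $C$ is admissible, and it maximizes the mean of $\langle u,x\rangle$ among admissible densities.

For $z\in U(P)$, the half-space $\{x:\langle u,x-z\rangle\ge0\}$ therefore contains $z_C$. By Grünbaum's inequality, it contains volume at least $|C|/e$ of $P$.

*Step 2: Steiner symmetrization does not increase $|U(P)|$.* Write $x=(y,s)$, with $s$ the coordinate being symmetrized. Let $m(y)$ be the midpoint of the chord of $P$ above $y$. For $0\le t\le2$, let $P_t$ be the image of $P$ under the volume-preserving map

$$(y,s)\mapsto(y,\,s-t\,m(y)).$$

Then $P_0=P$, $P_1$ is the Steiner symmetral, and $P_2$ is the mirror image of $P$.

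Let $L\subset\mathbb R^{d+1}$ be the compact convex set of means of $(y,s,m(y))$ under admissible densities on $P$. The map above puts admissible densities on $P$ and on $P_t$ in bijection, so

$$U(P_t)=\{(y,\,s-t\beta):(y,s,\beta)\in L\}.$$

The chord of this set above a fixed $y$ has length $\max(s-t\beta)-\min(s-t\beta)$. Both extrema are taken over a set that does not depend on $t$, so the length is convex in $t$. Integrating over $y$ gives

$$|U(P_1)|\le\tfrac12|U(P_0)|+\tfrac12|U(P_2)|=|U(P)|.$$

*Step 3: comparison with the ball.* Scale $P$ to have the volume of the unit ball, and take successive symmetrals $P^j$ converging to that ball. Fix $0<\rho'<\rho$. For large $j$ and every unit vector $u$, the half-space $\{\langle u,x\rangle\ge\rho'\}$ contains more than a fraction $\alpha$ of $P^j$. It therefore contains the corresponding cap from Step 1, and hence that cap's centroid, which belongs to $U(P^j)$.

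The support function of $U(P^j)$ is thus at least $\rho'$ in every direction, so $U(P^j)$ contains the ball of radius $\rho'$. By Step 2, $|U(P)|\ge(\rho')^d|P|$. Let $\rho'\uparrow\rho$ and apply Step 1. ∎

## Analysis of Drill-Down A* Sampling

### Termination and Correctness

By the strong Markov property, the next point of $\Pi$ in the current region $B$ arrives after an exponential time of rate $\nu(B)$, at an independent location with law $\nu(\cdot\mid B)$. We may therefore run either version of the algorithm on $\Pi$, examining points in order of time and skipping those outside the current region.

The level $\ell$ never decreases. A cut at $z$ is made only if $o(z)\le\ell$, in which case $\{o>\ell\}\subseteq H(z)$. Hence $\{o>\ell\}\subseteq B$ at all times.

A skipped point consequently has $o\le\ell$. If $\ell=-\infty$, its score is infinite. Otherwise, $k$ earlier points have likelihood at least as large, and hence smaller scores. So none of the $k$ best points is skipped.

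Let $t$ be the time of the next point in $B$. The algorithm stops if $t$ exceeds the $k$th smallest score examined so far. If $t\le S_k$, this cannot happen. If $t>S_k$, the $k$ best points have already been examined, because their times are at most their scores. The algorithm then stops and returns them.

Thus the examined points are exactly the unskipped points with $t\le S_k$. There are finitely many of these almost surely. ∎

### Counting Records

**Lemma 2.** *Let $D(x)\subseteq\mathbb R^d$ be a jointly measurable family of sets. Let $R$ count the points $(t,x)\in\Pi$ such that $t\le S_k$ and fewer than $k$ earlier points lie in $D(x)$. Then*

$$\mathbb ER\le k\int\frac{\nu(dx)}{\max\{\nu(D(x)),Z\}}.$$

*For $k=1$, we also have*

$$\mathbb ER\ge\int\frac{\nu(dx)}{\nu(D(x))+Z}.$$

*Proof.* The condition $t\le S_k$ says that fewer than $k$ points have score below $t$. The point $(t,x)$ is never one of them. By Mecke's formula,

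$$\mathbb ER=\iint\mathbb P\big(\Pi(A_1)<k,\ \Pi(A_2)<k\big)\,dt\,\nu(dx),$$

where $A_1=(0,t)\times D(x)$ and $A_2=\{(t',x'):t'<te^{o(x')}\}$. These sets have intensity measures $t\nu(D(x))$ and $tZ$.

For the upper bound, keep only the set with the larger measure, and use $\int_0^\infty\mathbb P(\mathrm{Poisson}(tv)<k)\,dt=k/v$. For the lower bound, both sets are empty of points with probability at least $e^{-t(\nu(D(x))+Z)}$. ∎

### Runtime with Probes

Call an iteration *wide* if it starts with $\nu(B)>Z$, and *narrow* otherwise. Call it a *record* if $o(X)$ exceeds the level at its start. Let $f_j$ be the fraction of $\nu(B)$ removed in iteration $j$. We first establish three bounds.

**(i) The expected number of narrow iterations is at most $k$.** Let $B_t$ be the region just before time $t$. Both $B_t$ and the event $\{t\le S_k\}$ are determined by the history before $t$. Iterations occur at rate $\nu(B_t)$, so the expected number of narrow ones is

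$$\mathbb E\int_0^{S_k}\nu(B_t)\,\mathbf 1\{\nu(B_t)\le Z\}\,dt\le Z\,\mathbb ES_k=k.$$

**(ii) The sum of $f_j$ over wide iterations is at most $h+1$.** The wide iterations come first. At the start of the last one, $\nu(B)$ is the product of the preceding factors $1-f_j$, and it exceeds $e^{-h}$. Since $f\le-\log(1-f)$, the preceding fractions sum to at most $h$. The last fraction is at most one.

**(iii) The expected number of records is at most $k(h+1)$.** At a record, fewer than $k$ earlier examined points have $o\ge o(X)$, and no earlier skipped point does. Apply Lemma 2 with $D(x)=\{o\ge o(x)\}$. For every $v\in[0,1]$ we have $\nu\{x:\nu(D(x))\le v\}\le v$. The expected number of records is therefore at most

$$k\int_0^1\frac{dv}{\max\{v,Z\}}=k(1+h).$$

*Proof of Theorem 1.* Put $\delta=\gamma\alpha/e$ and $\theta=\gamma\rho^d$. Condition on the history just before $X$ and $Y$ are drawn in iteration $j$, and let $\ell$ be the level at that moment.

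The measure $\nu(\cdot\mid B)$ is log-concave, and is uniform on a convex body if $\nu$ is. By Lemma 1(b), the law of $Y$ is at most $1/\theta$ times the law of $X$. If $o(Y)\le\ell$, the algorithm cuts at $Y$, and so $f_j\ge\delta$. Under this conditioning,

$$1=\mathbb P(o(Y)\le\ell)+\mathbb P(o(Y)>\ell)\le\frac{\mathbb Ef_j}{\delta}+\frac{\mathbb P(o(X)>\ell)}{\theta}.$$

Multiply by the indicator that iteration $j$ occurs and is wide, take expectations, and sum over $j$. By (ii) and (iii), the expected number of wide iterations is at most $(h+1)(1/\delta+k/\theta)$. Adding (i) gives the stated inequality. Its asymptotic form follows from (1), (2) and $k\le\Lambda$. ∎

### Runtime of the Plain Drill-Down

*Proof of Theorem 2.* (a) With $k=1$, the updated level is at least $o(X)$, so every iteration cuts at $X$. By Lemma 1(a), the conditional mean of $f_j$ is at least $\gamma^22^{-d-1}$. The bound follows from (i) and (ii), whose proofs did not use probes.

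(b) A cut at $y$ removes $x$ exactly when $\langle y,x-y\rangle>0$. This says that $y$ lies in the open ball $D(x)$ with center $x/2$ and radius $|x|/2$. Every point counted by Lemma 2 for this family is therefore examined.

Let $r$ be the radius of the proposal's support. Then $\nu(D(x))=2^{-d}(|x|/r)^d$, and $(|x|/r)^d$ is uniform on $[0,1]$ under $\nu$. Hence

$$\mathbb EN\ge\int_0^1\frac{dv}{2^{-d}v+Z}=2^d\log(1+2^{-d}e^h).$$

(c) Let $D(x)$ be the open interval between $x$ and $x^*$. Suppose an earlier point $y$ lies in $D(x)$. If $y$ was examined, its cut removed $x$. If $y$ was skipped, then $x$ was already outside $B$, since $B$ is an interval containing $x^*$. Thus every examined point is counted by Lemma 2.

With $a=\nu((-\infty,x^*))$, we get

$$\mathbb EN\le\int_0^a\frac{dv}{\max\{v,Z\}}+\int_0^{1-a}\frac{dv}{\max\{v,Z\}}\le2\int_0^{1/2}\frac{dv}{\max\{v,Z\}},$$

because the integrand is nonincreasing. The right side equals $2h+2-2\log2$ if $Z\le1/2$, and $e^h$ otherwise. In both cases it is at most $2h+1$. ∎

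## Analysis of the Lower Bound

*Proof of Theorem 3.* Let $Z$ be the partition function of $o(x)=-|x|^2/2$, and let $Q$ be the algorithm's expected number of evaluations on this function. Assume $Q<\infty$ and put $n=\lfloor4Q\rfloor$.

If $n>(1-\rho^2)^{-(d-1)/2}$, then $n>\Lambda/\sqrt5$ by (1), and the theorem follows. Assume therefore that

$$n\le(1-\rho^2)^{-(d-1)/2}. \tag{4}$$

*Step 1: a finite family of likelihoods.* Choose a $1/d$-net $\mathcal N$ of the unit sphere with at most $(3d)^d$ points. For a list $F\in\mathcal N^n$, define

$$\|x\|_F=\max\Big\{\tfrac12|x|,\ \sup\{\langle u,x\rangle:\ |u|=1,\ \operatorname{dist}(u,F)\le2/d\}\Big\},\qquad o_F(x)=-\tfrac12\|x\|_F^2.$$

The function $\|\cdot\|_F$ is convex and lies between $|x|/2$ and $|x|$, so $o_F\in\mathcal F$.

Say that $F$ *covers* $x$ if $x=0$ or $\operatorname{dist}(x/|x|,F)\le1/d$. If $F$ covers $x\ne0$, then $o_F=o$ in a neighborhood of $x$. At the origin, both functions have value zero and unique supergradient zero. Evaluations at covered points therefore cannot distinguish $o_F$ from $o$.

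*Step 2: every $o_F$ has a large partition function $Z_F$.* By (3), (4) and a union bound, at least half of all unit vectors $\xi$ satisfy $\langle\xi,v\rangle\le\rho$ for every $v\in F$. For these vectors, $\|\xi\|_F\le\tau:=\rho+2/d$.

Let $V$ be the volume of the proposal's support. Integrating in polar coordinates gives

$$Z_F\ge\frac12\int e^{-\tau^2|x|^2/2}\,\nu(dx)=\frac{(2\pi)^{d/2}}{2V\tau^d}\;\mathbb P(\chi_d^2\le4d\tau^2).$$

Since $4\tau^2\ge2$, Markov's inequality shows that the last probability is at least $1/2$. We also have $Z\le(2\pi)^{d/2}/V$ and $\tau^d\le\rho^de^{2/\rho}\le17\rho^d$. Hence

$$Z_F\ge mZ,\qquad m:=\rho^{-d}/68. \tag{5}$$

*Step 3: low maxima are very unlikely under $o_F$.* Let $G_1,\dots,G_k$ be the output. Put $S=\sum_je^{-G_j}$ and $s=k/(2Z)$. On an input with partition function $Z'$, exactness gives

$$\mathbb P(S>s)=\mathbb P(\mathrm{Poisson}(sZ')<k).$$

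On $o$, the Poisson mean is $k/2$, so this probability is at least $1/2$ by Markov's inequality. On $o_F$, equation (5) gives

$$\mathbb P(S>s)\le2^k\,\mathbb E\,2^{-\mathrm{Poisson}(sZ_F)}\le2^ke^{-mk/4}. \tag{6}$$

*Step 4: the union bound.* Let $\mathcal E_F$ be the set of random seeds for which the run on $o$ returns $S>s$ and evaluates only points covered by $F$. For these seeds, the run on $o_F$ is identical. So (6) bounds $\mathbb P(\mathcal E_F)$.

With probability at least $3/4$, the run on $o$ makes at most $n$ evaluations, and then some $F\in\mathcal N^n$ covers all of them. It follows that

$$\frac14\le\sum_{F\in\mathcal N^n}\mathbb P(\mathcal E_F)\le(3d)^{dn}\,2^ke^{-mk/4}.$$

Taking logarithms,

$$nd\log(3d)\ge\frac{mk}4-k\log2-\log4.$$

By (1), $m\ge(5/4)^{d/2}/68$, which exceeds 17 for all $d\ge d_0$. The right side is then at least $mk/8=\Lambda/544$. Since $Q\ge n/4$, the theorem follows. ∎

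**The uniform distribution on a ball.** Let $\nu$ be uniform on the centered ball of radius 2. Suppose an algorithm is exact whenever $e^{o}$ is the indicator of a convex body lying between the unit ball and this ball, for every choice of half-spaces allowed by Definition 1. Run it on the unit ball, with the half-spaces of Theorem 2(b).

In the proof above, replace $e^{o_F}$ by the indicator of $K_F=\{x:\|x\|_F\le1\}$. Membership agrees at covered points. At a covered point outside the unit ball, $H(x)$ contains $K_F$, and at a point inside it any half-space through $x$ is allowed. So the evaluations can be chosen to agree at all covered points. Step 2 now gives $Z_F/Z\ge\tau^{-d}/2\ge m$, and Steps 3 and 4 are unchanged. The same lower bound $\Omega(\Lambda/(d\log d))$ follows.
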